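\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\sigmatrue}{\sigma_{\text{true}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{How much must a mechanism hide from joint-task strategies?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Determinant Mutual Information (DMI) mechanism loses informed truthfulness when agents choose their reports jointly across tasks, because they can coordinate on the positions of the tasks \citep{frongillo2026joint}.
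A natural remedy is to hide how one agent's list of tasks lines up with another's.
We determine exactly how much must be hidden.
With $C$ possible answers, every detail-free mechanism that is informed-truthful against joint-task strategies must randomize over at least $(C!)^2$ alignments for each pair of agents, however many tasks it uses.
A shuffled DMI mechanism meets this bound with $2C-2$ tasks per agent, which is also optimal.
When $C\ge3$ and the agents share their tasks, the only optimal secret is a shuffle of two blocks of $C$ tasks, so the block structure of DMI is forced.
If truthful reporting need only outpay strategies that distinguish $k<C$ kinds of signal, the exact number of alignments is $(k+1)!$.
\end{abstract}

\section{Introduction} \label{sec:intro}

A multi-task peer prediction mechanism has no ground truth, so it pays agents by comparing their answers to a batch of similar questions.
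The DMI mechanism of \citet{kong2020dominantly} does so with $2C$ questions of $C$ choices each.
It is \emph{detail-free}, meaning that it does not depend on the distribution of signals.
Among \emph{consistent} strategies, which treat each task separately and by the same rule, it is also \emph{informed-truthful}: no profile pays more than truthful reporting, and profiles that ignore the signals pay less.
\citet{frongillo2026joint} studies \emph{joint-task} strategies, which see the whole batch before answering.
He shows that truthful reporting is still an equilibrium of DMI, but that two agents earn more by ignoring their signals and both reporting $(H,L,H,L)$.

This collusion works because each agent knows which of her peer's tasks is her own first task, which is her second, and so on.
Withholding that knowledge is an old idea.
\citet{shnayder2016informed} and \citet{kong2020dominantly} appeal to independent random task orders to motivate consistency.
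\citet{zhang2023multitask}, who call joint-task strategies \emph{task-dependent}, hide the overlap between the agents' tasks.
They obtain informed truthfulness given some knowledge of the prior, and an approximate version without it.
Hiding has a price, however, since the designer must control and conceal the order in which the work is seen.
Would one secret swap be enough, or a secret rotation of a long list?
Can more tasks or cleverer payments substitute for secrecy?
To our knowledge the amount of secrecy required has not been studied.

We measure secrecy by the number of \emph{alignments} between two agents' lists that the mechanism might be using, and we find the exact minimum (Theorem~\ref{thm:main}).
Two alignments suffice for truthful reporting to be an equilibrium that outpays every uninformative profile.
To outpay the profiles in which agents lump their signals into $k<C$ categories, $(k+1)!$ alignments are necessary and sufficient.
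To outpay all profiles, the answer is $(C!)^2$.
With five grades, for instance, the successive requirements are $2$, $6$, $24$, $120$ and $14400$.
The lower bounds hold for all payment rules and all numbers of tasks, including lists that overlap only partly.
Below the bound, the collusive surplus exceeds the truthful surplus by an unbounded factor (Remark~\ref{rem:ratio}).
At the bound $(C!)^2$, for $C\ge3$ and shared tasks, the alignments must be those obtained by shuffling the two blocks of DMI (Theorem~\ref{thm:unique}).

We illustrate the binary case in \S~\ref{sec:binary} and prove the general results in \S~\ref{sec:general}.
The lower bound turns the incentive constraints into a polynomial that has at most one term per alignment and vanishes on matrices of low rank.
For $k<C$ we then apply a theorem of \citet{draisma2023short}, that no such polynomial is shorter than a determinant.
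For $k=C$ our polynomial vanishes to second order, and we show that it is no shorter than a product of two determinants.
For polynomials lying in a Specht module, this count and its equality case are due to \citet{liebler1995combinatorial}.
Ours need not lie in one, and we give a direct proof.

Earlier lower bounds for DMI concern the number of tasks.
\citet{aznag2026sample} show that four are needed for binary signals, and \citet{kong2026limits} shows that $2C$ are needed in general.
We use Kong's structure theorem as an ingredient.
Those bounds count tasks that both agents answer.
Once the lists may differ, we find that the optimal load on each agent is $2C-2$.

\section{Setting} \label{sec:setting}

Our model is that of \citet{frongillo2026joint}, with a secret assignment of tasks added.

\subsection{Tasks, assignments, and strategies}

There are $n\ge2$ agents, a pool of tasks, and a choice space $\C=[C]$ with $C\ge2$.

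\begin{assumption}[A priori similar tasks]
Each task carries a vector $(S_1,\dots,S_n)\in\C^n$ of signals. These vectors are drawn independently across tasks from one prior, which may be any distribution on $\C^n$.
\end{assumption}

Write $U_{ij}$ for the $C\times C$ matrix of the joint distribution of $(S_i,S_j)$.
Following \citet{kong2020dominantly}, call $j$ an \emph{informative peer} of $i$ if $\det U_{ij}\ne0$.

\begin{definition}[Mechanism]
A \emph{mechanism} gives each agent $i$ a list of $T_i$ slots.
It draws an \emph{assignment} $\omega$ from a finite set, independently of the signals, which fills the slots of each list with distinct tasks.
Agent $i$ sees her signals $s_i\in\C^{T_i}$ in slot order, reports $r_i\in\C^{T_i}$, and is paid $p_i(r_1,\dots,r_n,\omega)$.
Neither the payments nor the distribution of $\omega$ depend on the prior.
\end{definition}

Agents know the mechanism but do not observe $\omega$. In particular, a task has no identifying features besides its slot and its signal.

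\begin{definition}[Alignment]
The \emph{alignment} of $i$ and $j$ under $\omega$ is the partial matching consisting of all pairs $(t,u)$ such that slot $t$ of agent $i$ and slot $u$ of agent $j$ hold the same task.
We write $N_{ij}$ for the number of alignments that occur with positive probability.
\end{definition}

The setting of \citet{frongillo2026joint} has $N_{ij}=1$. A mechanism that draws its assignment from $b$ coin flips has $N_{ij}\le2^b$.

\begin{definition}[Joint-task and coarse strategies]
A \emph{joint-task strategy} is a map $\sigma:\C^{T}\to\Delta(\C^{T})$, where $T$ is the length of the agent's list.
It is \emph{$k$-coarse} if, for some $\varphi:\C\to[k]$, it depends on $s$ only through $(\varphi(s^1),\dots,\varphi(s^T))$.
A profile is $k$-coarse if all its strategies are.
\end{definition}

Thus every strategy is $C$-coarse, and the $1$-coarse strategies are the \emph{uninformative} ones.
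A grader who only checks whether each submission passes or fails is using a $2$-coarse strategy.
We write $\sigmatrue$ for the strategy that reports $s$.

\begin{definition}[Informed truthfulness] \label{def:informed}
Let $1\le k\le C$. A mechanism is \emph{$k$-informed-truthful} if, for every prior and every agent $i$,
\begin{itemize}
\item[(i)] $\sigmatrue$ is a best joint-task response for $i$ when all other agents are truthful;
\item[(ii)] no $k$-coarse profile pays $i$ more in expectation than the truthful profile; and
\item[(iii)] if $i$ has an informative peer, every uninformative profile pays her strictly less than the truthful profile.
\end{itemize}
\end{definition}

The case $k=1$ is the property that \citet{frongillo2026joint} shows DMI to lack.
The case $k=C$ is informed truthfulness in the sense of \citet{shnayder2016informed} and \citet{kong2020dominantly}, extended to joint-task strategies.
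We impose (iii) agent by agent, as DMI satisfies it under consistent strategies. Kong's definition asks for strictness only when every agent has an informative peer. The two versions agree for $n=2$.

\subsection{The DMI mechanism}

Take two disjoint blocks $B_1,B_2$ of $C$ tasks each.
The answer matrix $M_\ell^{ij}$ counts, in entry $(c,c')$, the tasks of $B_\ell$ on which $i$ reports $c$ and $j$ reports $c'$.
DMI pays agent $i$ the amount $\sum_{j\ne i}\det M_1^{ij}\det M_2^{ij}$.

For $x\in\C^C$, let $\sgn(x)$ be the sign of $x$ if $x$ is a permutation, and $0$ otherwise.
If $x$ and $y$ list the reports of $i$ and $j$ on $B_\ell$ in a common order, then
\begin{equation} \label{eq:detM}
\det M_\ell^{ij}=\sgn(x)\sgn(y)~.
\end{equation}
We use two known facts.
The truthful profile pays $i$ the expected amount $\sum_{j\ne i}(C!\det U_{ij})^2$ \citep[Claim~5.2]{kong2020dominantly}.
Against truthful peers, no joint-task strategy earns more \citep[\S~4]{frongillo2026joint}.

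\section{Binary reports} \label{sec:binary}

For $C=2$ our results say that one secret coin defeats uninformative collusion, and that defeating all collusion takes as many alignments as two coins provide.

\begin{theorem} \label{thm:binary}
Let $C=2$. The least possible value of $N_{ij}$ is $2$ for $1$-informed-truthful mechanisms and $4$ for $2$-informed-truthful mechanisms. The latter is attained with two tasks per agent.
\end{theorem}

This is a special case of Theorem~\ref{thm:main}. Here we describe the two-agent mechanism and give an example that explains the lower bound.

\subsection{Two coins suffice}

Write $\C=\{+1,-1\}$, and let $U=U_{12}$ have marginals $\mu,\mu'$.
Each agent has two slots.
For slot $\ell$, a fair secret coin $\chi_\ell\in\{+1,-1\}$ decides whether the agents receive the same task ($+1$) or different tasks ($-1$).
This is the comparison of \citet{dasgupta2013crowdsourced}, concealed in the manner of \citet{zhang2023multitask}.
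Both agents are paid $\chi_1\chi_2\,r_1^1r_1^2\,r_2^1r_2^2$.
Since $U_{xy}-\mu(x)\mu'(y)=xy\det U$, the expected payment under $(\sigma_1,\sigma_2)$ is
\[
\Bigl(\frac{\det U}{2}\Bigr)^2A(\sigma_1)A(\sigma_2)~,\qquad
A(\sigma):=\sum_{s\in\C^2}s^1s^2\,\E_{r\sim\sigma(s)}[r^1r^2]~.
\]
We always have $|A(\sigma)|\le4$. Truthful reporting has $A=4$ and uninformative strategies have $A=0$, so the mechanism is $2$-informed-truthful.

\subsection{Necessity of the second coin}

\begin{example} \label{ex:one-swap}
Run DMI on four tasks, and with probability $\tfrac12$ secretly swap the two tasks of $B_1$ in one agent's list.
By eq.~\eqref{eq:detM}, the swap negates the payment for any fixed reports, so uninformative profiles earn $0$.
Truthful reporting earns $(2\det U)^2$.
But the agents can be truthful on $B_1$ and both report $(+1,-1)$ on $B_2$, which earns $2\det U$.
As $|\det U|\le\tfrac14$, this is strictly better whenever $\det U>0$.
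\end{example}

The collusive payment in this example is of first order in $\det U$, while the truthful payment is of second order.
We will see that the truthful surplus of every mechanism vanishes to second order at singular priors.
The alignments must therefore be numerous enough to cancel the first-order terms of all other profiles.

\section{General setting} \label{sec:general}

\begin{theorem} \label{thm:main}
Let $n\ge2$, $C\ge2$ and $1\le k\le C$, and put
\[
N(k):=\begin{cases}(k+1)!, & k<C,\\ (C!)^2, & k=C~.\end{cases}
\]
\begin{itemize}
\item[(a)] Every $k$-informed-truthful mechanism has $N_{ij}\ge N(k)$ and $T_i\ge2C-2$ for all $i\ne j$.
\item[(b)] Some $k$-informed-truthful mechanism has $N_{ij}=N(k)$ for all $i\ne j$. Its lists have length $2C$ if $k<C$, and $2C-2$ if $k=C$.
\end{itemize}
\end{theorem}

\begin{theorem} \label{thm:unique}
Let $C\ge3$. Suppose a $C$-informed-truthful mechanism always gives agents $i$ and $j$ the same set of tasks, and has $N_{ij}=(C!)^2$.
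Then $i$ has disjoint sets $J_1,J_2$ of $C$ slots each, and $j$ has disjoint sets $J_1',J_2'$ of $C$ slots each, with the following property.
The alignments all agree outside $J_1\cup J_2$, and they match $J_1$ to $J_1'$ and $J_2$ to $J_2'$ in all possible ways.
\end{theorem}

The lower bounds use the following two results.
A \emph{term} of a polynomial is a monomial with its nonzero coefficient.

\begin{theorem}[{\citealp[Theorem~B]{kong2026limits}}] \label{thm:kong}
Let $P$ be a polynomial in the entries of a $C\times C$ matrix.
Suppose $P(U)=0$ for every joint distribution $U$ of rank one, and $P(K^\top U)\le P(U)$ for every joint distribution $U$ and row-stochastic $C\times C$ matrix $K$.
Then there is a polynomial $G$ with $P(U)=(\det U)^2G(U)$ for all joint distributions $U$.
\end{theorem}

\begin{theorem}[{\citealp[Theorem~3.1 and Proposition~2.1]{draisma2023short}}] \label{thm:dkw}
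Let $f$ be a nonzero complex polynomial.
\begin{itemize}
\item[(a)] Suppose the variables of $f$ are the entries of a matrix with at least $\rho$ rows and columns, and $f$ vanishes on all matrices of rank $\rho$. Then $f$ has at least $(\rho+1)!$ terms. If $\rho\ge2$ and equality holds, $f$ is a term times a minor of size $\rho+1$.
\item[(b)] If $\rho\ge2$, and $f$ has exactly $\rho+1$ terms and vanishes on a very general linear subspace of dimension $\rho$, then $f$ is a monomial times a linear form.
\end{itemize}
\end{theorem}

Here \emph{very general} means outside a certain countable union of proper subvarieties.
A polynomial that vanishes on the real matrices of rank at most $\rho$ also vanishes on the complex ones, since both are parametrized as $XY^\top$ with $X,Y$ having $\rho$ columns.

\subsection{Shuffled DMI mechanisms} \label{sec:upper}

\begin{proposition} \label{prop:upper-coarse}
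Let $k<C$. Run DMI on $2C$ tasks, showing each agent the first $k+1$ tasks of $B_1$ in an independent uniformly random order and all other tasks in a fixed order.
This mechanism is $k$-informed-truthful and has $N_{ij}=(k+1)!$.
\end{proposition}

\begin{proof}
An agent's strategy composed with her own shuffle is a joint-task strategy for the unshuffled mechanism, and truthful strategies are unaffected by shuffling.
So condition (i) and the truthful payment $\sum_{j\ne i}(C!\det U_{ij})^2$ carry over from \S~\ref{sec:setting}.

Now let $\sigma_j$ be $k$-coarse via $\varphi$, and condition on all signals and on the orders of all agents but $j$.
Two of the $k+1$ shuffled tasks give $j$ signals with the same value of $\varphi$.
Exchanging these two tasks in her list preserves both the probability of her order and the distribution of her report vector.
By eq.~\eqref{eq:detM}, it negates $\det M_1^{ij}$, and it leaves $M_2^{ij}$ unchanged.
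Hence $\E[\det M_1^{ij}\det M_2^{ij}]=0$.
Every $k$-coarse profile therefore pays $0$, which gives (ii) and (iii).
\end{proof}

\begin{proposition} \label{prop:upper-full}
For each agent and each block, independently order the block uniformly at random and show the agent only its first $C-1$ tasks.
Enter on her behalf, for the last task, a label that she did not use in that block, and pay according to DMI.
This mechanism is $C$-informed-truthful and has $N_{ij}\le(C!)^2$.
\end{proposition}

\begin{proof}
For $x\in\C^{C-1}$ put $\epsilon(x):=\sum_{c\in\C}\sgn(x,c)$, which is the value of $\sgn$ on $x$ completed by an unused label.
For a vector $x=(x_1,x_2)$ covering both blocks, put $\eta(x):=\epsilon(x_1)\epsilon(x_2)$.
Fix $i\ne j$ and let $U=U_{ij}$.
Let $\pi_\ell\in\Sym_C$ be such that position $t$ of $i$ and position $\pi_\ell(t)$ of $j$ hold the same task of $B_\ell$.
The pair $(\pi_1,\pi_2)$ is uniform and determines the alignment, so $N_{ij}\le(C!)^2$.
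By eq.~\eqref{eq:detM},
\[
\det M_1^{ij}\det M_2^{ij}=\sgn(\pi_1)\sgn(\pi_2)\,\eta(r_i)\,\eta(r_j)~.
\]
Let $x,y\in\C^{C-1}$ be the signals the two agents see in block $\ell$. Summing over the unseen signals $x^C,y^C$,
\begin{align*}
\sum_{\pi\in\Sym_C}\sgn(\pi)\Pr[x,y\mid\pi_\ell=\pi]
&=\sum_{x^C,\,y^C}\det\bigl(U_{x^t,y^u}\bigr)_{t,u\in[C]}\\
&=\sum_{x^C,\,y^C}\sgn(x,x^C)\sgn(y,y^C)\det U
\;=\;\epsilon(x)\,\epsilon(y)\det U~.
\end{align*}
The signals and orders of the two blocks are independent, so for arbitrary joint-task strategies,
\[
\E[\det M_1^{ij}\det M_2^{ij}]=\Bigl(\frac{\det U}{C!}\Bigr)^2A(\sigma_i)A(\sigma_j)~,\qquad
A(\sigma):=\sum_s\eta(s)\,\E_{r\sim\sigma(s)}[\eta(r)]~.
\]
Now $|A(\sigma)|\le\sum_s|\eta(s)|=A(\sigmatrue)=(C!)^2$.
Uninformative strategies have $A=0$, because $\sum_s\eta(s)=0$.
Summing over $j$ gives (i)--(iii).
\end{proof}

The same proof, with $\sgn$ in place of $\epsilon$, applies when no task is withheld. So mechanisms as in Theorem~\ref{thm:unique} exist.

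\subsection{From incentives to a polynomial} \label{sec:reduction}

Fix a $1$-informed-truthful mechanism and agents $i\ne j$, and write $T=T_i$ and $T'=T_j$.
We use only priors in which every other agent always receives signal $1$, and profiles in which those agents always report $1$.
Their behavior is then both truthful and uninformative.
Such a prior is a $C\times C$ joint distribution $U$, with marginals $\mu$ and $\mu'$.

Given the alignment $m$, agents $i$ and $j$ see $(s,s')$ with probability
\[
P_m(s,s';U):=\prod_{(t,u)\in m}U_{s^t,s'^u}\prod_{t\notin m}\mu(s^t)\prod_{u\notin m}\mu'(s'^u)~,
\]
where $t\notin m$ and $u\notin m$ range over the unmatched slots of $i$ and $j$.
Let $w_m(r,r')$ be the probability of $m$ times the expected payment to $i$ given $m$, when the two agents report $r$ and $r'$.
Under strategies $(\sigma,\tau)$, agent $i$ expects
\begin{equation} \label{eq:Pi}
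\Pi(\sigma,\tau;U)=\sum_{s,s',r,r'}\sigma(s)(r)\,\tau(s')(r')\sum_m w_m(r,r')\,P_m(s,s';U)~.
\end{equation}
Put $F(U):=\Pi(\sigmatrue,\sigmatrue;U)$.
For a row-stochastic $K$, let $\sigma\circ K$ be the strategy that passes each signal independently through $K$ and then applies $\sigma$. Then
\begin{equation} \label{eq:garble}
\Pi(\sigma,\tau;K^\top UK')=\Pi(\sigma\circ K,\tau\circ K';U)~.
\end{equation}

\begin{lemma}[Baseline] \label{lem:baseline}
There is a constant $F_0$ with $\sum_m w_m(r,r')=F_0$ for all $r,r'$.
Moreover $F(U)-F_0=(\det U)^2G(U)$ for a polynomial $G$, and $F(U)>F_0$ whenever $\det U\ne0$.
\end{lemma}

\begin{proof}
The constant reports $(r,r')$ earn $\sum_m w_m(r,r')$ under every prior. Let $F_0$ be the largest of these values, so that $F\ge F_0$ by (ii).
If $U$ has rank one, then $P_m$ does not depend on $m$, so $F(U)$ is a weighted average of these values and must equal $F_0$.
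For uniform $U$ all the weights are positive, so all the values equal $F_0$.
By (i) and eq.~\eqref{eq:garble}, $F(K^\top U)\le F(U)$.
Theorem~\ref{thm:kong} now applies to $F-F_0$, and the last claim is (iii).
\end{proof}

We will need condition (ii) only in the following weaker form: for some $\kappa\ge1$,
\begin{equation} \label{eq:kappa}
\Pi(\sigma,\tau;U)-F_0\;\le\;\kappa\,\bigl(F(U)-F_0\bigr)\qquad\text{for all $U$ and all $k$-coarse }\sigma,\tau~.
\end{equation}
Put $k':=\min(k,C-1)$.

\begin{lemma}[Ties] \label{lem:ties}
Assume eq.~\eqref{eq:kappa}. Let $U=XY^\top$ be a prior, where $X,Y\in\reals^{C\times k'}$ have positive entries.
Then $\Pi(\sigma,\tau;U)=F_0$ for all joint-task strategies $\sigma,\tau$.
If $k=C$, the derivatives of $\Pi(\sigma,\tau;\cdot)$ along the simplex of priors also vanish at $U$.
\end{lemma}

\begin{proof}
First consider a prior $V$ supported on $[k']\times[k']$. It is singular, so $F(V)=F_0$.
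Under $V$, every strategy is equivalent to a $k$-coarse one, so $\Pi(\sigma,\tau;V)\le F_0$ for all $\sigma,\tau$.
Let $\sigma_0,\tau_0$ report uniformly at random. This profile earns $F_0$, and each of its strategies lies in the relative interior of the strategy set.
An affine function with an interior maximum is constant.
Applying this to $\Pi(\cdot,\tau_0;V)$, and then to each $\Pi(\sigma,\cdot\,;V)$, shows that every profile earns $F_0$ under $V$.

Normalizing the columns of $X$ and $Y$ writes $U=K^\top VK'$, with $K,K'$ row-stochastic and $V$ a diagonal prior supported on $[k']\times[k']$.
The first claim follows from eq.~\eqref{eq:garble}.

If $k=C$, the polynomial $\Pi(\sigma,\tau;\cdot)-F_0-\kappa(F-F_0)$ is nonpositive on the simplex and zero at its interior point $U$.
Its derivatives along the simplex therefore vanish at $U$.
So do those of $F-F_0=\det^2\cdot\,G$, since $U$ is singular.
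\end{proof}

We now consider polynomials $g$ in the entries of a matrix $a$ with rows $a_0,a_1,\dots,a_T\in\reals^C$.
Call $g$ \emph{row-linear} if it is homogeneous of degree one in each of $a_1,\dots,a_T$. Its dependence on $a_0$ is unrestricted.
Say that $g$ \emph{vanishes on} a linear hyperplane $H\subset\reals^C$ if $g(a)=0$ whenever all rows of $a$ lie in $H$.
It vanishes \emph{doubly} on $H$ if all its first partial derivatives are zero there too.

Given numbers $d_m$ indexed by the alignments, and a \emph{coloring} $\gamma:[T']\to\C$ of the slots of $j$, define
\begin{equation} \label{eq:g}
g_\gamma(a):=\sum_m d_m\,a_0(1)^{|m|}\prod_{(t,u)\in m}a_t(\gamma(u))\prod_{t\notin m}a_t(1)\prod_{u\notin m}a_0(\gamma(u))~.
\end{equation}
This polynomial is row-linear and has at most $N_{ij}$ terms.

\begin{proposition} \label{prop:reduction}
Assume eq.~\eqref{eq:kappa}. The numbers $d_m$ can be chosen so that some $g_\gamma$ is nonzero, and every $g_\gamma$ vanishes on all matrices of rank at most $k'$.
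If $k=C$, every $g_\gamma$ also vanishes doubly on every hyperplane.
\end{proposition}

\begin{proof}
\emph{Choosing the coefficients.}
Fix reports $\bar r,\bar r'$ and put
\[
d_m(r,r'):=w_m(r,r')-w_m(\bar r,r')-w_m(r,\bar r')+w_m(\bar r,\bar r')~.
\]
The marginals $\sum_{s'}P_m(s,s';U)$ and $\sum_sP_m(s,s';U)$ do not depend on $m$. So by Lemma~\ref{lem:baseline},
\[
F(U)-F_0=\sum_{s,s'}\sum_m d_m(s,s')\,P_m(s,s';U)~.
\]
The left side is positive for nonsingular $U$.
We can therefore fix $(r,r')$ such that, with $d_m:=d_m(r,r')$, the function
\[
D(s,s';U):=\sum_m d_m\,P_m(s,s';U)
\]
is not identically zero.

Given any $s$, let $\sigma,\bar\sigma$ be deterministic strategies that differ only at $s$, where they report $r$ and $\bar r$.
Given any $s'$, define $\tau,\bar\tau$ likewise from $r'$ and $\bar r'$.
By eq.~\eqref{eq:Pi},
\[
D(s,s';U)=\Pi(\sigma,\tau;U)-\Pi(\bar\sigma,\tau;U)-\Pi(\sigma,\bar\tau;U)+\Pi(\bar\sigma,\bar\tau;U)~.
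\]
Hence $D(s,s';\cdot)$ vanishes at the priors of Lemma~\ref{lem:ties}. If $k=C$, so do its derivatives along the simplex.

\emph{Extending to all matrices.}
Let $\alpha_0=\beta_0=\ones$ be the all-ones vector.
For any real $C\times C$ matrix $U$ and vectors $\alpha_1,\dots,\alpha_T,\beta_1,\dots,\beta_{T'}\in\reals^C$, put
\[
\Psi(U;\alpha,\beta):=\sum_m d_m\,(\alpha_0^\top U\beta_0)^{|m|}\prod_{(t,u)\in m}\alpha_t^\top U\beta_u\prod_{t\notin m}\alpha_t^\top U\beta_0\prod_{u\notin m}\alpha_0^\top U\beta_u~.
\]
This is homogeneous of degree $T+T'$ in $U$, and linear in each $\alpha_t$ and $\beta_u$ with $t,u\ge1$.
It equals $D(s,s';U)$ when $U$ is a prior and these vectors are the standard basis vectors $e_{s^t}$ and $e_{s'^u}$.
Thus $\Psi\not\equiv0$, and $\Psi(XY^\top;\alpha,\beta)=0$ for all positive $X,Y\in\reals^{C\times k'}$.
A polynomial identity on an open set holds everywhere, so $\Psi$ vanishes whenever $U$ has rank at most $k'$.

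If $k=C$, then at the priors of Lemma~\ref{lem:ties} the derivatives of $\Psi$ vanish along the simplex, and also in the direction of $U$ by homogeneity.
So $\nabla_U\Psi$ vanishes there, and by the same argument it vanishes at every singular $U$.

\emph{Passing to $g_\gamma$.}
Let $\Lambda$ be the invertible matrix with columns $v_1=\ones$ and $v_c=e_c$ for $c\ge2$.
For a coloring $\gamma$, let $\beta^\gamma$ be given by $\beta_u=v_{\gamma(u)}$.
Regard $\alpha$ as a matrix with rows $\alpha_0,\dots,\alpha_T$. Then
\[
\Psi(U;\alpha,\beta^\gamma)=g_\gamma(\alpha U\Lambda)~.
\]
As the $v_c$ form a basis and $\Psi\not\equiv0$, some $g_\gamma$ is nonzero.

Any matrix $a$ with $a_0\ne0$ can be written as $\alpha Z$, with $\alpha_0=\ones$ and $Z$ invertible.
Then $g_\gamma(aL)=\Psi(ZL\Lambda^{-1};\alpha,\beta^\gamma)$ for every $C\times C$ matrix $L$.
So $L\mapsto g_\gamma(aL)$ vanishes at all $L$ of rank at most $k'$, and if $k=C$ its gradient vanishes at all singular $L$.
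By continuity this also holds when $a_0=0$.
If $a$ has rank at most $k'$, then $a=aL$ for a projection $L$ of that rank, so $g_\gamma(a)=0$.

Finally let $k=C$, and let the rows of $a$ lie in $H=\xi^\perp$ for a unit vector $\xi$.
Derivatives of $g_\gamma$ that keep the rows inside $H$ are zero, since $g_\gamma$ vanishes on $H$.
The remaining directions have the form $y\xi^\top$ with $y\in\reals^{T+1}$, and
\[
a+\theta\,y\xi^\top=(a+y\xi^\top)\,L_\theta~,\qquad L_\theta:=I-(1-\theta)\,\xi\xi^\top~.
\]
Since $L_0$ is singular, the derivative of $g_\gamma(a+\theta y\xi^\top)$ at $\theta=0$ is zero as well.
\end{proof}

\subsection{Counting terms} \label{sec:counting}

We expand a polynomial first along a row and then along a column, gaining a factor of $C$ each time.
In both lemmas $C\ge2$.

\begin{lemma}[Row expansion] \label{lem:row}
Let $g$ be row-linear and vanish doubly on every hyperplane, with $T\ge1$. Write $g=\sum_{c\in\C}a_T(c)\,g_c(a_0,\dots,a_{T-1})$.
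\begin{itemize}
\item[(a)] Each $g_c$ vanishes on every hyperplane, and doubly on those containing $e_c$.
\item[(b)] If $g_b=0$ for some $b$, then each $g_c$ vanishes doubly on every hyperplane.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), note that $g_c=\partial g/\partial a_T(c)$, and also that $g_c=g(a_0,\dots,a_{T-1},e_c)$.

For (b), let $c\ne b$ and let $H=\xi^\perp$ with $\xi_b\ne0$.
The vector $v=e_c-(\xi_c/\xi_b)e_b$ lies in $H$, and $g_c=g(a_0,\dots,a_{T-1},v)$ because $g_b=0$.
So $g_c$ vanishes doubly on $H$.
Such hyperplanes are dense among all hyperplanes, and the claim follows by continuity.
\end{proof}

The first part of the next lemma is a form of Proposition~2.1 of \citet{draisma2023short}. We include a short proof.

\begin{lemma}[Column expansion] \label{lem:column}
Let $g\ne0$ vanish on every hyperplane, and doubly on those containing $e_c$.
Let $z$ be column $c$ of $a$, and let $a'$ consist of the other columns.
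Write $g=\sum_{q=1}^{\nu}z^{\lambda_q}h_q(a')$, with distinct monomials $z^{\lambda_q}$ and nonzero $h_q$.
Then $\nu\ge C$, and each $h_q$ vanishes doubly on every hyperplane of $\reals^{C-1}$.
\end{lemma}

\begin{proof}
Suppose $\nu\le C-1$, and let $x_1,\dots,x_\nu$ be distinct columns of $a'$, viewed as vectors of variables.
Setting $z=x_p$ puts all rows of $a$ in a hyperplane, so $\sum_q x_p^{\lambda_q}h_q=0$ for each $p$.
The matrix $(x_p^{\lambda_q})_{p,q}$ has nonzero determinant, as the monomials in its Leibniz expansion are distinct.
Hence all $h_q$ are zero, a contradiction.

Next, if the rows of $a'$ lie in a hyperplane of $\reals^{C-1}$, then for every $z$ the rows of $a$ lie in a hyperplane containing $e_c$.
So $\sum_q z^{\lambda_q}h_q(a')$ and $\sum_q z^{\lambda_q}\nabla h_q(a')$ are zero for all $z$, and each coefficient is zero.
\end{proof}

\begin{proposition} \label{prop:count}
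A nonzero row-linear polynomial that vanishes doubly on every hyperplane of $\reals^C$ has at least $(C!)^2$ terms.
\end{proposition}

\begin{proof}
We induct on $C$, and for fixed $C$ on $T$. The case $C=1$ is trivial, so let $C\ge2$.
Then $T\ge1$, since a single row $a_0$ always lies in a hyperplane.
Expand $g=\sum_c a_T(c)g_c$.
If some $g_b$ is zero, Lemma~\ref{lem:row}(b) lets us apply the induction on $T$ to a nonzero $g_c$.

Otherwise all $C$ of the $g_c$ are nonzero.
By Lemma~\ref{lem:row}(a), we may apply Lemma~\ref{lem:column} to $g_c$ and column $c$, which gives at least $C$ nonzero coefficients $h_q$.
Each $h_q$ is row-linear once we delete those of $a_1,\dots,a_{T-1}$ that do not occur in it.
By induction on $C$, it has at least $((C-1)!)^2$ terms.
So $g$ has at least $C\cdot C\cdot((C-1)!)^2$ terms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For (a), note that a $k$-informed-truthful mechanism is $1$-informed-truthful and satisfies eq.~\eqref{eq:kappa} with $\kappa=1$.

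We first bound $T=T_i$. Fix a nonsingular $U$, and let $K_\theta=\theta I+(1-\theta)\ones e_1^\top$ for $\theta\in[0,1]$.
By eqs.~\eqref{eq:Pi} and~\eqref{eq:garble}, $F(K_\theta^\top U)-F_0$ is a polynomial in $\theta$ of degree at most $T$.
By Lemma~\ref{lem:baseline}, it is positive at $\theta=1$ and divisible by $(\det K_\theta)^2=\theta^{2C-2}$.
Hence $T\ge2C-2$.

Proposition~\ref{prop:reduction} gives a nonzero row-linear polynomial $g_\gamma$ with at most $N_{ij}$ terms.
If $k<C$, it vanishes on all matrices of rank $k$, and Theorem~\ref{thm:dkw}(a) gives $N_{ij}\ge(k+1)!$.
If $k=C$, it vanishes doubly on every hyperplane, and Proposition~\ref{prop:count} gives $N_{ij}\ge(C!)^2$.

Part (b) follows from Propositions~\ref{prop:upper-coarse} and~\ref{prop:upper-full}, together with (a).
\end{proof}

\begin{remark}[No constant-factor approximation] \label{rem:ratio}
The proof of the bound on $N_{ij}$ works for any $\kappa$ in eq.~\eqref{eq:kappa}.
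So if a $1$-informed-truthful mechanism has $N_{ij}<N(k)$, then for every $\kappa$ there is a prior at which some $k$-coarse profile earns more than $\kappa$ times the truthful surplus over $F_0$.
The unbounded ratio in Example~\ref{ex:one-swap} is thus unavoidable.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:unique}}

We first identify the equality case of Proposition~\ref{prop:count}.
For a set $J$ of $C$ rows, write $\det a_J$ for the corresponding minor of $a$.

\begin{lemma} \label{lem:equality}
Let $C\ge3$, and let $g(a_1,\dots,a_T)$ be linear in each row, vanish doubly on every hyperplane, and have exactly $(C!)^2$ terms.
Then $g$ is a term times $\det a_{J_1}\det a_{J_2}$, for disjoint sets $J_1,J_2$.
\end{lemma}

\begin{proof}
We induct on $T$ and expand $g=\sum_c a_T(c)g_c$.
If some $g_b$ is zero, then Lemma~\ref{lem:row}(b) and Proposition~\ref{prop:count} show that only one $g_c$ is nonzero, and the induction applies to it.
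So assume all $g_c$ are nonzero.
Equality must then hold throughout the proof of Proposition~\ref{prop:count}, so the expansion of $g_c$ in column $c$ has $\nu=C$.

For very general complex $a'$, the polynomial $z\mapsto g_c(a',z)$ has exactly $C$ terms.
It vanishes on the column span of $a'$, a very general subspace of dimension $C-1\ge2$.
By Theorem~\ref{thm:dkw}(b), its monomials are $z^\lambda z_t$ for $t$ in some set $I_c$ of $C$ rows.
Thus $g_c=z^\lambda\sum_{t\in I_c}z_th_t(a')$.
Substituting each column of $a'$ for $z$ gives $\sum_{t\in I_c}h_t(a')\,a'_t=0$.
Hence $g_c$ vanishes whenever the rows of $a'$ in $I_c$ have rank $C-1$ and $\det a_{I_c}=0$.
These matrices are dense in the zero set of the irreducible polynomial $\det a_{I_c}$, so
\[
g_c=f_c\cdot\det a_{I_c}
\]
for a polynomial $f_c$. By linearity, $f_c$ does not involve the rows in $I_c$.

We claim that the sets $I_c$ coincide. Fix $c$ and $t\in I_c$.
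The factor $f_c$ does not vanish on every hyperplane. Otherwise $g_c$ would vanish doubly on all of them while having fewer than $(C!)^2$ terms.
So for a generic hyperplane $\xi^\perp$ and generic rows $a_1,\dots,a_{T-1}$ in it, we have $f_c\ne0$, all entries of $\xi$ are nonzero, and any $C-1$ of the rows are independent.
Let $\partial$ denote the derivative at this point as row $t$ moves in direction $\xi$.
All the minors are zero at this point, so $\partial g_b=f_b\,\partial\det a_{I_b}$ for each $b$.
This is nonzero for $b=c$, and zero if $t\notin I_b$.
Double vanishing gives $\sum_b a_T(b)\,\partial g_b=0$ for all $a_T\in\xi^\perp$, so $(\partial g_b)_{b\in\C}$ is a nonzero multiple of $\xi$.
Hence $t\in I_b$ for every $b$, which proves the claim.

Call the common set $J_1$. Then $g=f\cdot\det a_{J_1}$, where $f$ does not involve the rows in $J_1$ and so has exactly $C!$ terms.
Taking the derivative $\partial$ as above shows that $f$ vanishes on every hyperplane.
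By Theorem~\ref{thm:dkw}(a), $f$ is a term times a minor $\det a_{J_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Every alignment is now a bijection $m:[T]\to[T]$.
Take the $d_m$ from Proposition~\ref{prop:reduction}.
After we remove the factor $a_0(1)^T$, eq.~\eqref{eq:g} becomes
\[
g_\gamma=\sum_m d_m\prod_{t}a_t(\gamma(m(t)))~.
\]
This still vanishes doubly on every hyperplane, since the removed factor does not vanish on a generic one.
Call $\gamma\circ m\in\C^T$ the \emph{word} of $m$ under $\gamma$.
Proposition~\ref{prop:count} and Lemma~\ref{lem:equality} give the following whenever $g_\gamma\ne0$.
\begin{quote}
($*$) All $d_m$ are nonzero, and the $(C!)^2$ alignments have distinct words. For some disjoint sets $J_1,J_2$ of $C$ slots, these words agree outside $J_1\cup J_2$ and run through all pairs of permutations of $\C$ on $J_1$ and $J_2$.
\end{quote}
Fix $\gamma$ with $g_\gamma\ne0$, along with its sets $J_1,J_2$.
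We compare $\gamma$ with colorings $\gamma'$ that change the color of a single slot $u$ from $c=\gamma(u)$ to some $c'\ne c$.

First let $t\notin J_1\cup J_2$, and suppose $m(t)=u$ for some but not all alignments $m$.
Under $\gamma'$, the alignments with $m(t)=u$ have letter $c'$ at $t$ and still have distinct words. All other alignments have letter $c$ at $t$.
So $g_{\gamma'}\ne0$, and exactly two letters occur at $t$.
But by ($*$) the number of letters occurring at a slot is $1$ or $C\ge3$.
Hence all alignments agree outside $J_1\cup J_2$.

It follows that $J':=m(J_1\cup J_2)$ does not depend on $m$. It contains two slots of each color, and every alignment matches one of them into each of $J_1$ and $J_2$.
Now take $u\in J'$.
Under $\gamma'$, the words still agree outside $J_1\cup J_2$, but each uses the letter $c$ only once on $J_1\cup J_2$.
This is incompatible with ($*$), so $g_{\gamma'}=0$.
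Every alignment $m$ therefore shares its $\gamma'$-word with another alignment $\tilde m$.

Let $t=m^{-1}(u)$ and $\tilde t=\tilde m^{-1}(u)$.
The $\gamma$-words of $m$ and $\tilde m$ are distinct, so $t\ne\tilde t$, and these words differ exactly by exchanging the letters $c$ and $c'$ at $t$ and $\tilde t$.
Both words are permutations on each of $J_1$ and $J_2$, so $t$ and $\tilde t$ lie in the same set $J_\ell$.
In other words, exchanging $c$ and $c'$ on the set $J_\ell$ into which $u$ is matched does not change which set that is.
Applying this to the other slot of color $c$ in $J'$ shows that the same exchange on the other set does not change it either.
The transpositions $(c\;c')$ with $c'\ne c$ generate $\Sym_C$, so $u$ is matched into the same set by every alignment.

Thus $J_\ell':=m(J_\ell)$ does not depend on $m$, for $\ell=1,2$.
There are only $(C!)^2$ ways to match $J_1$ to $J_1'$ and $J_2$ to $J_2'$, so all of them occur.
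\end{proof}

\begin{remark}[Scope]
The lower bounds count alignments and do not bound their Shannon entropy. Indeed, a two-agent mechanism can make all alignments but one rare and rescale its payments to compensate.
The proof also uses priors that are singular or arbitrarily close to singular, which a detail-free mechanism must handle.
We do not know how many alignments are needed when $|\det U_{ij}|$ is promised to be bounded away from zero.
\end{remark}

\begin{thebibliography}{9}

\bibitem[Aznag et~al.(2026)]{aznag2026sample}
A.~Aznag, R.~Bowers, R.~Cummings, J.~Hartline, M.~vonAllmen, and B.~Waggoner.
Sample complexity of peer prediction.
arXiv:2608.16838, 2026.

\bibitem[Dasgupta and Ghosh(2013)]{dasgupta2013crowdsourced}
A.~Dasgupta and A.~Ghosh.
Crowdsourced judgement elicitation with endogenous proficiency.
In \emph{International World Wide Web Conference}, 2013.

\bibitem[Draisma et~al.(2023)]{draisma2023short}
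J.~Draisma, T.~Kahle, and F.~Wiersig.
No short polynomials vanish on bounded rank matrices.
\emph{Bulletin of the London Mathematical Society}, 2023. arXiv:2112.11764.

\bibitem[Frongillo(2026)]{frongillo2026joint}
R.~Frongillo.
Joint-task truthfulness of the DMI mechanism.
arXiv:2606.19618, 2026.

\bibitem[Kong(2020)]{kong2020dominantly}
Y.~Kong.
Dominantly truthful multi-task peer prediction with a constant number of tasks.
In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2020. arXiv:1911.00272.

\bibitem[Kong(2026)]{kong2026limits}
Y.~Kong.
Limits of finite-sample dependence measures under data processing inequality.
arXiv:2606.14225, 2026.

\bibitem[Liebler and Zimmermann(1995)]{liebler1995combinatorial}
R.~A. Liebler and K.-H. Zimmermann.
Combinatorial $S_n$-modules as codes.
\emph{Journal of Algebraic Combinatorics}, 4:47--68, 1995.

\bibitem[Shnayder et~al.(2016)]{shnayder2016informed}
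V.~Shnayder, A.~Agarwal, R.~Frongillo, and D.~C. Parkes.
Informed truthfulness in multi-task peer prediction.
In \emph{ACM Conference on Economics and Computation}, pages 179--196, 2016.

\bibitem[Zhang and Schoenebeck(2023)]{zhang2023multitask}
Y.~Zhang and G.~Schoenebeck.
Multitask peer prediction with task-dependent strategies.
In \emph{ACM Web Conference}, 2023.

\end{thebibliography}

\end{document}
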